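# The Price of Refining the Grid in Asymmetric Sequential Monte Carlo

Claude

*Autonomous unpublished manuscript*

## Abstract

In asymmetric Sequential Monte Carlo, as used in tempering and rare-event simulation, the particles that pass a survival test stay where they are, and only the replacements are moved. The number of moves then does not grow with the number of levels, which suggests that levels can be added for free. We show that refinement has a price in accuracy.

Suppose that the mean survival probabilities are bounded below and that the kernels contract $\mathbb L^2$ by a small enough constant. We prove a non-asymptotic error bound for the normalizing constant in which the grid enters only through two functionals, both measuring what the survival tests reveal about the particles. In tempering with a nonnegative energy having a finite eighth moment, these functionals stay bounded as a uniform grid is refined.

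For indicator potentials the situation is different. For every $k$, and for arbitrarily small probabilities $Z$, we construct a model in which each move makes $k$ steps of a reversible chain with absolute spectral gap at least $1/2$. On this model the algorithm needs at least of order $1/Z$ particles, like crude Monte Carlo. For fixed small $Z$ and a fixed number of particles between $C\log(1/Z)$ and $c/Z$, of order $\log n$ steps per move are necessary and sufficient in the worst case over grids with $n$ levels.

## 1 Introduction

Sequential Monte Carlo (SMC) methods estimate a normalizing constant, or the probability of a rare event, by carrying an Interacting Particle System (IPS) through a sequence of intermediate distributions; see [DM04]. In the classical algorithm, every particle is moved at every level. The cost is proportional to the number of levels, so the levels must be chosen with care.

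Du [Du] studies an asymmetric scheme, in which each particle takes a Bernoulli survival test and the outcome determines which kernel is applied. We consider its main instance: survivors do not move, and a killed particle is replaced by a resampled particle moved by an invariant kernel. For a fixed number of levels, [Du] proves a central limit theorem and constructs single-run variance estimators. Section 4.2 of that paper observes that a very fine grid may be used, since a level at which no particle dies requires no mutation.

We ask whether such a refinement is harmless for the *accuracy*, at a fixed number of particles and with kernels that mix well but not perfectly. We find that it is harmless in tempering and can be disastrous in rare-event simulation.

For symmetric SMC, non-asymptotic bounds are known under strong mixing [CDMG11], under $\mathbb L^p$ stability of the Feynman-Kac propagators [Sch12, EM13], and under mixing-time assumptions [MMS23]. Le Fay, Chopin and Vihola [LCV26] treat standard and waste-free samplers, the latter under a spectral gap. Time refinement for symmetric schemes with killing is studied in [CSSV22], and dense annealing without resampling in [PCB26].

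These results do not cover the asymmetric scheme. There, the proportion of moved particles is random and correlated with the particles themselves, so the mean of the unnormalized particle measure no longer evolves linearly. Nested sampling and the last-particle algorithm [Ski06, GHML11] have the same feature. The method of [SSDK18] avoids it by moving all the particles, while [BGG+16] obtains unbiasedness for kernels with a special dynamical structure.

The correlation matters because the level at which a particle dies carries information about that particle, hence about its relatives, and this level also selects the kernel to be applied. Our upper bound controls this feedback, and our lower bound exploits it. We borrow the use of several $\mathbb L^p$ norms from [Sch12, EM13], and the idea of coupling with exact samples from [MMS23]. Here exact samples replace only those moves that exceed a deterministic rate.

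### 1.1 Main results

Let $\eta_0$ be a probability measure and let $G_0,\dots,G_{n-1}$ be $[0,1]$-valued potentials. Set
$$\alpha_p:=\eta_p(G_p)\in(0,1),\qquad \delta_p:=1-\alpha_p,\qquad \eta_{p+1}(dx):=G_p(x)\eta_p(dx)/\alpha_p .$$
The target is $Z:=\prod_{p<n}\alpha_p$, and we write $q:=\log(1/Z)$. Each mutation kernel $M_p$ leaves $\eta_p$ invariant. We write $\|M_p\|_0$ for its norm on the centered functions of $\mathbb L^2(\eta_p)$.

The algorithm with $N$ particles is recalled in Section 2.2. It returns an estimate $Z^N$, and $\mathsf{Cost}$ denotes its number of calls to the kernels.

Let $v_p$ and $s_p$ be the norms of $G_p-\alpha_p$ in $\mathbb L^2(\eta_p)$ and $\mathbb L^8(\eta_p)$ respectively, and define
$$\mathcal I:=\sum_{p<n}\frac{v_p^2}{\delta_p},\qquad \mathcal J:=\sum_{p<n}\frac{s_p^2}{\delta_p+s_p}.$$
The quantity $v_p^2/(\alpha_p\delta_p)$ is the $\chi^2$-mutual information between a particle of law $\eta_p$ and the outcome of its survival test. Thus $\mathcal I$ is essentially the total information in the tests, and $\mathcal J$ is a higher-moment analogue. Both are at most $n$.

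**Theorem 1.1.** *For every $\underline\alpha\in(0,1)$ there are constants $\rho_0>0$ and $C$, depending only on $\underline\alpha$, with the following property. Assume that $\alpha_p\ge\underline\alpha$ and $\|M_p\|_0\le\rho$ for all $p$, where $0<\rho\le\rho_0$. Then, for all $N\ge1$ and $\varepsilon\in(0,1]$,*
$$\mathbf P\left(\Big|\log\frac{Z^N}{Z}\Big|>\varepsilon\ \text{ or }\ \mathsf{Cost}>3N(1+q)\right)\le\frac CN\left(\frac{1+(\mathcal I\wedge q)}{\varepsilon^2}+\rho^{1/4}\mathcal J^4\right).$$

No reversibility, minorization or regularity of $p\mapsto M_p$ is required. In tempering, the bound is uniform over all fine uniform grids.

**Theorem 1.2.** *Let $\pi_\beta\propto e^{-\beta H}\pi_0$, where $H\ge0$ and $0<h:=\pi_0(H^8)^{1/8}<\infty$. Fix $\beta_*>0$ and put $\ell:=1+\log(h/\pi_{\beta_*}(H))$. Take $\eta_0=\pi_0$ and $G_p=e^{-\Delta H}$, with any step $\Delta=\beta_*/n\le\pi_{\beta_*}(H)/(2h^2)$. Then $\alpha_p\ge1/2$ and $\mathcal I+\mathcal J\le C\ell$.*

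*Consequently, suppose that $M_p=K_p^k$, where $K_p$ is $\eta_p$-invariant and $\|K_p\|_0\le1-1/\tau$. Let $\varepsilon\in(0,1]$, and assume either*

*(i) $k\ge C\tau$ and $N\ge C\big((1+(\ell\wedge q))\varepsilon^{-2}+\ell^4\big)$, or*

*(ii) $k\ge C\tau\log(2\ell)$ and $N\ge C(1+(\ell\wedge q))\varepsilon^{-2}$.*

*Then, with probability at least $3/4$, we have $|\log(Z^N/Z)|\le\varepsilon$ and at most $3Nk(1+q)$ Markov steps are made. The constant $C$ is absolute.*

For indicator potentials, no number of steps per move is enough for all grids.

**Theorem 1.3.** *There are absolute constants $c,C,N_0>0$ with the following property. For all integers $k\ge1$ and $T\ge22$, there is a model with indicator potentials such that*

- *$Z=2^{-T}$, $n\le Z^{-Ck}$ and $\alpha_p\ge2^{-20}$ for all $p$;*
- *$M_p=K_p^k$, where $K_p$ is $\eta_p$-reversible and $\|K_p\|_0\le1/2$;*
- *$\mathbf P(Z^N\ge c/N)\ge0.9$ for every $N\ge N_0$.*

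Together, Theorems 1.1 and 1.3 determine how the length of a move must grow with the grid.

**Corollary 1.4.** *There is an absolute constant $C'$ with the following property. Fix $Z=2^{-T}$ with $T\ge22$, and fix $N$ with $C'q\le N\le c/(3Z)$. Consider all indicator models with normalizing constant $Z$, at most $n$ levels, $\alpha_p\ge2^{-20}$, and reversible kernels satisfying $\|K_p\|_0\le1/2$. Let $k^*(n)$ be the least $k\ge 1$ for which $M_p=K_p^k$ gives $\mathbf P(|\log(Z^N/Z)|\le1)\ge3/4$ in all these models. Then, for $n\ge2$,*
$$\frac{\log n}{C'q}\le k^*(n)\le C'\log n .$$

### 1.2 Notation

- The state space is Polish, and test functions are bounded and measurable. A function is *centered at level $p$* if $\eta_p(f)=0$.
- We write $\|f\|_{r,p}:=\eta_p(|f|^r)^{1/r}$, and $\|\cdot\|_{\mathbb L^r}$ for norms of random variables.
- The constant $C$ may change from line to line. It depends only on $\underline\alpha$ in the results leading to Theorem 1.1, and is absolute elsewhere.
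- We write $x\wedge y:=\min(x,y)$, $x_+:=\max(x,0)$ and $[m]:=\{1,\dots,m\}$.

## 2 SMC framework

In this section we recall the algorithm and introduce an auxiliary particle system. The estimates of Sections 2 and 3.1 are stated under the assumptions of Theorem 1.1, with $\rho_0$ small enough. All proofs are in the appendix.

### 2.1 Setting

Let $Z_p:=\prod_{t<p}\alpha_t$ and $z_p:=-\log Z_p$. We define
$$G_{p,t}:=\prod_{p\le j<t}G_j,\qquad w_{p,t}:=e^{-|z_t-z_p|/8},\qquad R_pf:=G_p\big(M_{p+1}f-\eta_{p+1}(f)\big).$$
For $p\le t$ we have $\eta_p(G_{p,t}f)=(Z_t/Z_p)\eta_t(f)$. In particular, $R_pf$ is centered at level $p$.

The operator $f\mapsto M_pf-\eta_p(f)$ has norm at most $\rho$ on $\mathbb L^2(\eta_p)$ and at most $2$ on $\mathbb L^\infty(\eta_p)$. By the Riesz-Thorin theorem, its norm on $\mathbb L^r(\eta_p)$ for $2\le r\le8$ is at most
$$\varrho:=2\rho^{1/4}\le 1 .$$
Since $G_{p,t}^r\le G_{p,t}$, it follows that, for $2\le r\le8$,
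$$\|G_{p,t}f\|_{r,p}\le w_{p,t}\|f\|_{r,t},\qquad \|R_pG_{p+1,t}f\|_{r,p}\le\varrho\,w_{p,t}\|f\|_{r,t}. \tag{1}$$

### 2.2 Interacting particle system

Start with $X_0^1,\dots,X_0^N$ i.i.d. with law $\eta_0$. At level $p$, let $\eta_p^N$ be the empirical measure and put $\alpha_p^N:=\eta_p^N(G_p)$. If $\alpha_p^N=0$, stop and return $Z^N=0$. Otherwise, the particles are updated conditionally independently:

(i) with probability $G_p(X_p^i)$, set $X_{p+1}^i=X_p^i$;

(ii) otherwise, choose a parent $j$ with probability proportional to $G_p(X_p^j)$, and draw $X^i_{p+1}\sim M_{p+1}(X_p^j,\cdot)$.

We write $Z_p^N:=\prod_{t<p}\alpha_t^N$ and $Z^N:=Z_n^N$. This is the estimator $\gamma_n^N(1)$ of [Du], with $\dot M_p$ the identity and $\mathring M_p=M_p$.

### 2.3 A truncated particle system

Define
$$\lambda_p:=\varrho^{-1/2}\Big(\delta_p+\frac{s_p}{1+\mathcal J}\Big),\qquad \Lambda_p:=\frac{2(\delta_p+\lambda_p)}{\alpha_p},\qquad Y_p:=\Lambda_p\wedge\frac{1-\alpha_p^N}{\alpha_p^N}.$$
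In the *truncated system*, each killed particle follows rule (ii) with probability $1\wedge\big(\Lambda_p\alpha_p^N/(1-\alpha_p^N)\big)$. Otherwise it is replaced by an independent draw from $\eta_{p+1}$, which we call *exceptional*. This system never stops. It can be coupled with the algorithm so that the two agree until the first exceptional draw.

For the truncated system, let $(\mathcal F_p)$ be the natural filtration, with $\mathcal F_{-1}$ trivial, and set
$$e_p:=\eta_p^N-\eta_p,\qquad \xi_p:=\eta_p^N-\mathbf E[\eta_p^N\mid\mathcal F_{p-1}],\qquad \mu_p:=\mathbf E[\eta_p^N].$$
Averaging the transition rule gives, for $f$ centered at level $p+1$,
$$e_{p+1}(f)=\xi_{p+1}(f)+e_p(G_pf)+Y_p\,e_p(R_pf). \tag{2}$$
The random factor $Y_p$ is the feedback described in the introduction. The deterministic bound $Y_p\le\Lambda_p$ leads to estimates that are uniform in time.

**Proposition 2.1.** *For the truncated system and every $t\le n$:*

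*(i) $\|e_t(f)\|_{\mathbb L^r}\le CN^{-1/2}\|f\|_{2r,t}$ for $r\in\{2,4\}$ and centered $f$;*

*(ii) $|\mu_t(f)-\eta_t(f)|\le C\sqrt{\varrho/N}\,\|f\|_{4,t}$ for all $f$;*

*(iii) $N\,\mathbf E[e_t(f)^2]\le4\|f\|_{2,t}^2+C\sqrt\varrho\,\|f\|_{8,t}^2$ for centered $f$.*

## 3 Refinement of the grid

### 3.1 Error decomposition

Put $\varphi_p:=G_p/\alpha_p-1$ and $y_p:=\delta_p/\alpha_p$. Then
$$\log(Z^N/Z)=\sum_{p<n}\log\big(1+e_p(\varphi_p)\big).$$
Define centered functions backward in time by $\psi_n:=0$ and
$$g_p:=\varphi_p+y_pR_p\psi_{p+1},\qquad \psi_p:=g_p+G_p\psi_{p+1}.$$
Applying (2) to $\psi_{p+1}$ and summing over $p$, we obtain
$$\sum_{p<n}e_p(\varphi_p)=\sum_{p<n}\xi_p(\psi_p)+\sum_{p<n}(Y_p-y_p)\,e_p(R_p\psi_{p+1}). \tag{3}$$
The first sum on the right is a martingale. The second is quadratic in the errors, and does not contribute to the central limit theorem.

**Proposition 3.1.** *We have $\sum_p\eta_p(g_p\psi_p)\le C(\mathcal I\wedge q)$, as well as*
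$$\sum_p\|g_p\|_{8,p}\|\psi_p\|_{8,p}\le C(1+\mathcal J)^2,\qquad \sum_ps_p\|R_p\psi_{p+1}\|_{8,p}\le C\varrho(1+\mathcal J)^2 .$$

Theorem 1.1 is deduced from Propositions 2.1 and 3.1 in Section A.3.

### 3.2 Particle tempering

In the setting of Theorem 1.2, write $a(\beta):=\pi_\beta(H)$ and $\sigma(\beta):=\|H-a(\beta)\|_{\mathbb L^8(\pi_\beta)}$. Since $-a'(\beta)=\operatorname{Var}_{\pi_\beta}(H)$, the functional $\mathcal I$ behaves like a Riemann sum for $\int(-a'/a)=\log(a(0)/a(\beta_*))$. The eighth moment cannot be compared with the variance pointwise, but it obeys a similar bound after integration.

**Proposition 3.2.** *We have $\displaystyle\int_0^{\beta_*}\frac{\sigma(\beta)^2}{a(\beta)+\sigma(\beta)}\,d\beta\le C\ell$.*

*Remark.* On a uniform grid the potential does not depend on $p$. Lifetimes are therefore geometric, and $\alpha_p^N$ is constant between deaths, so the levels without deaths need not be visited. With exact kernels and $\Delta\to0$, each particle and its successive replacements form a run of the Tootsie Pop Algorithm of Huber and Schott [HS11].

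### 3.3 Rare-event simulation

We now construct the model of Theorem 1.3. Its kernels are built from two ingredients.

The first is an expander. For every perfect square $m$, the Margulis graph is an $8$-regular multigraph on $m$ vertices whose nontrivial adjacency eigenvalues have modulus at most $5\sqrt2$ [HLW06, Theorem 8.2]. We use its sixth power. This graph has degree $D:=8^6$, and its random walk has norm at most $1/2$ on centered functions.

The second is a *ladder kernel*. Let $\eta$ be a probability measure, and let $S_1,\dots,S_{l+1}$ be a partition with $\eta(S_{i+1})\ge16\,\eta(S_i)>0$. We call $S_1,\dots,S_l$ the *rungs*. Put $F_0:=0$ and $F_i:=\eta(S_i)-F_{i-1}$ for $1\le i\le l$. The kernel first selects a cell:

- from $S_i$ with $i\le l$, it selects $S_{i+1}$ with probability $F_i/\eta(S_i)$, and $S_{i-1}$ otherwise;
- from $S_{l+1}$, it selects $S_l$ with probability $F_l/\eta(S_{l+1})$, and $S_{l+1}$ otherwise.

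It then draws a point from $\eta$ conditioned on the selected cell.

**Lemma 3.3.** *The ladder kernel is $\eta$-reversible and has norm at most $1/2$ on centered functions. It always moves up from the first rung, and each downward move has probability at most $1/16$.*

Set $Z:=2^{-T}$, $\alpha_0:=2^{-20}$ and $g:=kT$. Let $m$ be the least perfect square with $m\ge D^{2k+1}16^{g+2}/Z$. Let $\eta_0$ be uniform on $E:=(0,1]\times[m]$, whose points are written $(x,u)$. Define $A_0:=E$ and
$$A_{1+j}:=\{x\le\alpha_0/2\}\cup\{\alpha_0/2<x\le\alpha_0,\ u>j\},\qquad 0\le j\le m,$$
$$A_{m+1+i}:=\{x\le2^{-21-i}\},\qquad 0\le i\le T-21 .$$
Take $n:=m+T-20$ and $G_p:=\mathbf 1_{A_{p+1}}$. Then $\eta_p$ is uniform on $A_p$, the normalizing constant is $Z$, $n\le Z^{-Ck}$, and $\alpha_p\ge1/2$ for $p\ge1$. After the first step, this is a dyadic grid in which a single step has been cut into $m$ pieces.

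Choose disjoint sets $B_1,\dots,B_g\subset A_n$ with $\eta_0(B_i)=16^{i-g-2}Z$. For $j\in[m]$, put
$$B_0^j:=\{\alpha_0/4<x\le\alpha_0/2,\ \operatorname{dist}(u,j)\le2k\},$$
where the distance is taken in the expander. This set is disjoint from $A_n$, and
$$0<\eta_0(B_0^j)\le D^{2k+1}/m\le\eta_0(B_1)/16 .$$
The sets $B_0^j,B_1,\dots,B_g$ have total $\eta_0$-mass at most $Z/240$. We can therefore define the kernels as follows:

- $K_1$ redraws $x$ uniformly in $(0,\alpha_0]$ and, independently, moves $u$ by one step of the expander walk;
- for $j\in[m]$, $K_{1+j}$ is the ladder kernel for $\eta_{1+j}$ with rungs $B_0^j,B_1,\dots,B_g$;
- for $p>m+1$, $K_p$ is the ladder kernel for $\eta_p$ with rungs $B_1,\dots,B_g$.

All these kernels are reversible and satisfy $\|K_p\|_0\le1/2$.

The first step creates siblings with nearby labels $u$. When one of them dies, the level reveals its label, and the kernel at that level sends the children of its siblings directly into the rare event. Their descendants stay there and take over the population. Section A.5 makes this precise.

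## 4 Discussions

### 4.1 What the central limit theorem does not detect

Consider the model of Section 3.3 with $2^{-k}\le\rho_0$. Take $\varepsilon=t/\sqrt N$ in Theorem 1.1 and let $N\to\infty$. It follows that the relative asymptotic variance in [Du, Theorem 2.2] is at most $Cq$. This suggests that about $\log(1/Z)$ particles suffice, whereas of order $1/Z$ are needed.

Both the refinement and the asymmetry are responsible. If the $m$ short steps are merged, with the ladder kernel on $B_1,\dots,B_g$, then $n\le T$ and Theorem 1.1 shows that $Cq^4$ particles suffice. If instead all the particles are moved, the estimator is unbiased [Du, Theorem 2.1], and Markov's inequality gives $\mathbf P(Z^N\ge c/N)\le NZ/c$.

### 4.2 Other comments

**On cooling schedules.** For energies in $[1,h_*]$ and exact samples, the best known general sample complexity for estimating $Z$ is $O(q\,\varepsilon^{-2}\log h_*)$; see [ŠVV09, Kol18, HKL+26, GLY+26]. These algorithms construct a schedule, and the logarithm of a ratio of mean energies also governs their analysis.

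For $q\ge1$, Theorem 1.2 attains this order without constructing a schedule, each exact sample being replaced by $O(\tau)$ Markov steps when $\varepsilon\le\ell^{-3/2}$. For larger $\varepsilon$ it loses at most a factor of order $\log(2\ell)$. For a product of $d$ copies of a fixed model, $\ell$ is bounded. Then $O(\varepsilon^{-2})$ particles and $O(\tau d\,\varepsilon^{-2})$ steps suffice.

**On adaptive splitting.** With indicator potentials, the levels at which no particle dies have no effect. The algorithm therefore coincides with the splitting method that repeatedly kills all the particles minimizing the score $\max\{p:x\in A_p\}$, and replaces them by moved copies of the others. Theorem 1.3 applies to that method as well.

**On what remains open.** For fixed $k$, Theorem 1.3 shows that $c\,n^{1/(Ck)}$ particles may be needed while $q\le\log n$. The polynomial dependence on $\mathcal J$ in Theorem 1.1 is therefore unavoidable, but we have not found the optimal exponent. The kernels of Theorem 1.3 depend adversarially on the level, and we do not claim that usual Metropolis kernels behave in this way. The constants are not optimized.

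## Appendix

## A Proofs

The proofs use one elementary lemma on the weights $w_{p,t}$, which is given in Section A.6.

### A.1 Martingales and proof of Proposition 2.1

Given $\mathcal F_{p-1}$, the particle $X_p^i$ has law $\gamma\delta_x+(1-\gamma)\nu$. Here $x=X_{p-1}^i$, $\gamma=G_{p-1}(x)$, and $\nu$ is the replacement law. For $r\in\{2,4\}$,
$$\begin{aligned}
\mathbf E\big[|f(X_p^i)-\gamma f(x)|^r\,\big|\,\mathcal F_{p-1}\big]
&\le\gamma(1-\gamma)^r|f(x)|^r+2^{r-1}(1-\gamma)\big(\nu(|f|^r)+\gamma^r|f(x)|^r\big)\\
&\le2^{r-1}\big((\gamma-\gamma^r)|f(x)|^r+(1-\gamma)\nu(|f|^r)\big)\\
&=2^{r-1}\big(\mathbf E[|f(X_p^i)|^r\mid\mathcal F_{p-1}]-|\gamma f(x)|^r\big).
\end{aligned}$$
The second line uses $(1-\gamma)^{r-1}+\gamma^{r-1}\le1$ and $\gamma(1-\gamma)\le\gamma-\gamma^r$.

Let $d_p^i(f):=f(X_p^i)-\mathbf E[f(X_p^i)\mid\mathcal F_{p-1}]$. With $c_2=2$ and $c_4=128$, we deduce
$$\frac1N\sum_i\mathbf E\big[|d_p^i(f)|^r\,\big|\,\mathcal F_{p-1}\big]\le c_r\Big(\mathbf E[\eta_p^N(|f|^r)\mid\mathcal F_{p-1}]-\eta_{p-1}^N(|G_{p-1}f|^r)\Big). \tag{4}$$
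For $p=0$, this holds with the last term omitted.

Fix $f$ centered at level $t$, and put $f_p:=G_{p,t}f$. Iterating (2) gives
$$e_t(f)=\mathcal M+\sum_{p<t}Y_p\,e_p(R_pf_{p+1}),\qquad \mathcal M:=\sum_{p\le t}\xi_p(f_p). \tag{5}$$

**The martingale term.** We reveal the particles one at a time, so that $\mathcal M$ has increments $d_p^i(f_p)/N$. Since $G_{p-1}f_p=f_{p-1}$, the expectations in (4) telescope. Hence
$$\mathbf E[\mathcal M^2]\le\frac2N\mu_t(f^2),\qquad \sum_{p,i}\mathbf E\big|d_p^i(f_p)/N\big|^4\le\frac{128}{N^3}\mu_t(f^4). \tag{6}$$

By (4), $U_p:=\eta_p^N(f_p^2)$ is a nonnegative submartingale, with $U_{-1}:=0$. Let $\mathcal A_p$ be its compensator, with $\mathcal A_{-1}=0$. The predictable variation of $\mathcal M$ is at most $2\mathcal A_t/N$. Moreover,
$$\mathbf E[\mathcal A_t^2]\le2\sum_{p\le t}\mathbf E\big[(\mathcal A_p-\mathcal A_{p-1})(\mathcal A_t-\mathcal A_{p-1})\big]\le2\,\mathbf E[\mathcal A_tU_t],$$
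because $\mathbf E[\mathcal A_t-\mathcal A_{p-1}\mid\mathcal F_{p-1}]\le\mathbf E[U_t\mid\mathcal F_{p-1}]$. By the Cauchy-Schwarz and Jensen inequalities, $\mathbf E[\mathcal A_t^2]\le4\,\mathbf E[U_t^2]\le4\mu_t(f^4)$.

The Burkholder-Rosenthal inequality [Bur73, Theorem 21.1] states that martingale differences $d_j$ satisfy
$$\mathbf E\Big(\sum_j d_j\Big)^4\le C\,\mathbf E\Big(\sum_j\mathbf E[d_j^2\mid\text{past}]\Big)^2+C\sum_j\mathbf E\,d_j^4 .$$
Together with (6), it gives
$$\|\mathcal M\|_{\mathbb L^r}\le CN^{-1/2}\mu_t(|f|^r)^{1/r},\qquad r\in\{2,4\}. \tag{7}$$

**The mean measure.** By Lemma A.1(i), we may choose $\rho_0$ so that
$$\theta:=\varrho\max_t\sum_{p<t}\Lambda_pw_{p,t}\le C\sqrt\varrho\le1/2 .$$
For $f\ge0$, the transition rule gives
$$\mu_{p+1}(f)\le\mu_p(G_pf)+\Lambda_p\mu_p(G_pM_{p+1}f)+\eta_{p+1}(f).$$
By induction, $\mu_p$ has a bounded density $u_p$ with respect to $\eta_p$.

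Suppose that $\|u_p\|_{2,p}\le2$ for all $p<t$. Take expectations in (5) and use (1). For centered $f$,
$$|\mu_t(f)|\le\sum_{p<t}\Lambda_p\,\mu_p(|R_pf_{p+1}|)\le2\theta\|f\|_{2,t}\le\|f\|_{2,t}.$$
Thus $\|u_t-1\|_{2,t}\le1$, and by induction $\|u_t\|_{2,t}\le2$ for all $t$.

**Conclusion.** We now have $\mu_t(|f|^r)\le2\|f\|_{2r,t}^r$. By (7), there is a constant $C_0$ such that $\|\mathcal M\|_{\mathbb L^r}\le C_0N^{-1/2}\|f\|_{2r,t}$.

Suppose that (i) holds before time $t$ with the constant $2C_0$. Then (1) gives
$$\Big\|\sum_{p<t}Y_p\,e_p(R_pf_{p+1})\Big\|_{\mathbb L^r}\le2C_0\,\theta N^{-1/2}\|f\|_{2r,t}. \tag{8}$$
Since $\theta\le1/2$, (5) proves (i) at time $t$ with the same constant.

For (ii), apply (5) to $f-\eta_t(f)$, take expectations, and use (8) with $r=2$.

For (iii), (5), (6) and (8) give $N\mathbf E[e_t(f)^2]\le4\mu_t(f^2)+C\theta^2\|f\|_{4,t}^2$. It remains to apply (ii) to $f^2$. ∎

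### A.2 Proof of Proposition 3.1

We use the matrix $W$ and the seminorm $|\cdot|_W$ of Section A.6. Fix $r\in\{2,8\}$, and put $x_p:=\|g_p\|_{r,p}$ and $x'_p:=\|\varphi_p\|_{r,p}$.

Since $\psi_p=\sum_{t\ge p}G_{p,t}g_t$, the bounds (1) give
$$\|\psi_p\|_{r,p}\le(Wx)_p,\qquad \|R_p\psi_{p+1}\|_{r,p}\le\varrho\,(Wx)_p .$$
Hence $x_p\le x'_p+C\varrho\,\delta_p(Wx)_p$. By Lemma A.1(ii), $|x|_W\le|x'|_W+C\varrho|x|_W$. For small $\rho_0$, this yields $|x|_W\le2|x'|_W$, and therefore
$$\sum_p\|g_p\|_{r,p}\|\psi_p\|_{r,p}\le4|x'|_W^2,\qquad \sum_px'_p\|R_p\psi_{p+1}\|_{r,p}\le2\varrho|x'|_W^2 .$$
We have $x'_p=v_p/\alpha_p$ for $r=2$ and $x'_p=s_p/\alpha_p$ for $r=8$. Lemma A.1(iii) now gives all the claims except the bound by $q$.

For that bound, write $\varphi_t=y_t-(1-G_t)/\alpha_t$. By telescoping, $0\le\sum_{t\ge p}G_{p,t}(1-G_t)\le1$. Using (1) and Lemma A.1(i), we get
$$\|\psi_p\|_{2,p}\le\underline\alpha^{-1}+\sum_{t\ge p}y_tw_{p,t}\big(1+\varrho\|\psi_{t+1}\|_{2,t+1}\big)\le C+C\varrho\max_t\|\psi_t\|_{2,t}.$$
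Thus $\max_p\|\psi_p\|_{2,p}\le C$ for small $\rho_0$. Next,
$$1+\psi_p=G_p(1+\psi_{p+1})+y_pG_pM_{p+1}(1+\psi_{p+1}),$$
so $\psi_p\ge-1$ by backward induction. Since $\psi_p$ is centered,
$$\eta_p(g_p\psi_p)=-\alpha_p^{-1}\eta_p\big((1-G_p)\psi_p\big)+y_p\,\eta_p(\psi_pR_p\psi_{p+1})\le y_p(1+C\varrho).$$
Finally, $\sum_py_p\le C\sum_p\delta_p\le Cq$. ∎

### A.3 Proof of Theorem 1.1

Put $\mathcal V:=1+(\mathcal I\wedge q)$ and $\kappa:=\varrho(1+\mathcal J)^4$. Since $\kappa\le16(1+\rho^{1/4}\mathcal J^4)$, it suffices to prove the bound $C(\mathcal V\varepsilon^{-2}+\kappa)/N$. We may assume that $\kappa\le N$. We first work with the truncated system.

**Linearization.** We have $v_p^2\le\delta_p$, $v_p^2\le v_p^2/\delta_p$ and $\sum_ps_p^2\le2\mathcal J$. Proposition 2.1(iii) therefore gives
$$\sum_p\mathbf E[e_p(\varphi_p)^2]\le C(\mathcal V+\sqrt\kappa)/N. \tag{9}$$
Let $\Omega_0$ be the event that $|e_p(\varphi_p)|\le1/2$ for all $p$. By (9), $\mathbf P(\Omega_0^c)\le C(\mathcal V+\sqrt\kappa)/N$. On $\Omega_0$,
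$$\Big|\log\frac{Z^N}{Z}-\sum_pe_p(\varphi_p)\Big|\le\sum_pe_p(\varphi_p)^2 .$$

**The martingale in (3).** Apply (4) and the inequality $\psi_p^2-(\psi_p-g_p)^2\le2g_p\psi_p$. This gives
$$\mathbf E\Big(\sum_p\xi_p(\psi_p)\Big)^2\le\frac2N\sum_p\mu_p\big(\psi_p^2-(G_p\psi_{p+1})^2\big)\le\frac4N\sum_p\mu_p(g_p\psi_p).$$
By Proposition 2.1(ii), Hölder's inequality and Proposition 3.1, the right side is at most
$$\frac CN\Big((\mathcal I\wedge q)+\sqrt{\kappa/N}\Big)\le\frac{C\mathcal V}N .$$

**The quadratic term in (3).** Since $y_p\le\Lambda_p$, on $\Omega_0$ we have
$$|Y_p-y_p|\le|1/\alpha_p^N-1/\alpha_p|\le C|e_p(G_p)| .$$
The Cauchy-Schwarz inequality and Propositions 2.1(i) and 3.1 yield
$$\mathbf E\Big[\mathbf 1_{\Omega_0}\sum_p|Y_p-y_p|\,|e_p(R_p\psi_{p+1})|\Big]\le\frac CN\sum_ps_p\|R_p\psi_{p+1}\|_{8,p}\le\frac{C\sqrt\kappa}N .$$
We combine these three steps with Markov's inequality and $\sqrt\kappa/\varepsilon\le\kappa+\varepsilon^{-2}$. For the truncated system, this gives
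$$\mathbf P\big(|\log(Z^N/Z)|>\varepsilon\big)\le C(\mathcal V\varepsilon^{-2}+\kappa)/N .$$

**Removing the truncation.** Given $\mathcal F_p$, the expected number of exceptional draws at step $p$ is $N(1-\alpha_p^N-\Lambda_p\alpha_p^N)_+$. If $\alpha_p^N\ge\alpha_p/2$, then $\Lambda_p\alpha_p^N\ge\delta_p+\lambda_p$. In that case the expected number is at most
$$N\big(|e_p(G_p)|-\lambda_p\big)_+\le Ne_p(G_p)^4/\lambda_p^3 .$$
Use Proposition 2.1(i) with $r=4$, together with $\lambda_p\ge\varrho^{-1/2}(\delta_p+s_p)/(1+\mathcal J)$. The probability that some exceptional draw occurs is at most
$$\mathbf P(\Omega_0^c)+\frac CN\varrho^{3/2}(1+\mathcal J)^3\sum_p\frac{s_p^4}{(\delta_p+s_p)^3}\le\mathbf P(\Omega_0^c)+\frac{C\kappa}N .$$
The error bound therefore holds for the algorithm itself.

**The cost.** In the algorithm, let $\mathsf k_p$ be the number of particles killed at step $p$. When $\alpha_p^N>0$,
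$$\mathbf E[2^{\mathsf k_p}\mid\mathcal F_p]\le e^{N(1-\alpha_p^N)}\le(\alpha_p^N)^{-N}.$$
It follows that $\mathbf E[2^{\mathsf{Cost}}(Z^N)^N]\le1$. Hence
$$\mathbf P\big(\mathsf{Cost}>3N(1+q),\ Z^N\ge Z/e\big)\le(e/8)^{N(1+q)}\le1/N. \qquad ∎$$

### A.4 Proofs of Proposition 3.2 and Theorem 1.2

If $H$ is constant, then $\sigma=\mathcal I=\mathcal J=0$, so we assume that it is not. The function $a$ is then positive, continuous and strictly decreasing on $[0,\infty)$. Also $\pi_\beta(H^8)\le h^8$, since $H^8$ and $e^{-\beta H}$ are negatively correlated under $\pi_0$.

*Proof of Proposition 3.2.* By Jensen's inequality, $d\pi_\beta/d\pi_b\le e^{-(\beta-b)(H-a(b))}$ for all $b,\beta\ge0$. Moreover $x^8e^{-sx}\le(3/s)^8$ for $x\ge0$ and $s>0$. With norms taken in $\mathbb L^8(\pi_\beta)$, we deduce
$$\|(H-a(b))_+\|\le\frac3{\beta-b}\quad(b<\beta),\qquad \|(a(b)-H)_+\|\le\frac3{b-\beta}\quad(b>\beta). \tag{10}$$

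We use a partition in the spirit of the adaptive schedules of [ŠVV09]. Define $0=b_0<b_1<\cdots$ by
$$(b_{j+1}-b_j)\,d_j=1,\qquad d_j:=a(b_j)-a(b_{j+1}),$$
and put $d_{-1}:=h$. Each $b_{j+1}$ exists by continuity and monotonicity. Since $d_j\le h$, we have $b_j\to\infty$.

Let $\beta\in(b_j,b_{j+1})$. For the positive part of $H-a(\beta)$, apply (10) with $b=b_j$ and with $b=b_{j-1}$. When $j=0$, use $\|H\|\le h$ in place of the second bound. For the negative part, apply (10) with $b=b_{j+1}$ and with $b=b_{j+2}$. We obtain
$$\sigma(\beta)\le2d_j+4\Big(d_{j-1}\wedge\frac1{\beta-b_j}\Big)+4\Big(d_{j+1}\wedge\frac1{b_{j+1}-\beta}\Big). \tag{11}$$

Let $J$ be the index with $b_J<\beta_*\le b_{J+1}$. For $j\le J$, set $\underline a_j:=a(b_{j+1}\wedge\beta_*)$ and $F(x):=x^2/(\underline a_j+x)$. The function $F$ is increasing and satisfies $F(cx)\le c^2F(x)$ for $c\ge1$. In addition,
$$\frac{F(d)}d\le\log\Big(1+\frac d{\underline a_j}\Big),\qquad \int_0^\infty F\big(d\wedge x^{-1}\big)\,dx=\frac{F(d)}d+\log\Big(1+\frac d{\underline a_j}\Big).$$
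By (11), the interval $[b_j,b_{j+1}\wedge\beta_*]$ therefore contributes at most
$$C\log\Big(1+\frac{d_{j-1}+d_j+d_{j+1}}{\underline a_j}\Big)$$
to the integral. For $1\le j\le J-2$, this logarithm is at most $\log\big(a(b_{j-1})/a(b_{j+2})\big)$, and these terms sum to at most $3\ell$. At most three indices remain. For each of them the logarithm is at most $\log(1+3h/a(\beta_*))\le C\ell$. ∎

*Proof of Theorem 1.2.* We have $\Delta h\le1/2$, so Jensen's inequality gives $\alpha_p\ge e^{-1/2}$. The terms with $p=0$ contribute at most $1$ to each of $\mathcal I$ and $\mathcal J$.

Let $p\ge1$ and $\beta\in[(p-1)\Delta,p\Delta]$. Since $-a'\le h^2$,
$$\delta_p\ge\Delta\,a(p\Delta)-\tfrac12\Delta^2h^2\ge\Delta\big(a(\beta)-\tfrac32\Delta h^2\big)\ge\tfrac14\Delta\,a(\beta).$$
Furthermore, $\eta_p\le2\pi_\beta$ and $|G_p-e^{-\Delta a(\beta)}|\le\Delta|H-a(\beta)|$. Hence
$$v_p^2\le-2\Delta^2a'(\beta),\qquad s_p\le3\Delta\,\sigma(\beta).$$
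We average over $\beta$ in this interval and sum over $p$. By Proposition 3.2,
$$\mathcal I\le1+8\int_0^{\beta_*}\frac{-a'}{a}\,d\beta\le 8\ell,\qquad \mathcal J\le1+36\int_0^{\beta_*}\frac{\sigma^2}{a+\sigma}\,d\beta\le C\ell .$$
Finally, apply Theorem 1.1 with $\underline\alpha=1/2$ and $\rho=e^{-k/\tau}$. In both cases $\rho\le\rho_0$, and in case (ii) we also have $\rho^{1/4}\ell^4\le1$. ∎

### A.5 Proofs of Lemma 3.3, Theorem 1.3 and Corollary 1.4

*Proof of Lemma 3.3.* By induction, $0\le F_i\le\eta(S_i)$. This gives the bound on downward moves, and $F_0=0$ gives the claim about the first rung. The stationary flow between $S_i$ and $S_{i+1}$ equals $F_i$ in both directions, so the kernel is reversible.

The kernel vanishes on functions having mean zero in every cell. In the orthonormal basis $\mathbf 1_{S_i}/\sqrt{\eta(S_i)}$ of the orthogonal complement, its matrix is tridiagonal. The off-diagonal entries are $F_i/\sqrt{\eta(S_i)\eta(S_{i+1})}\le1/4$, and only the last diagonal entry is nonzero.

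The matrix is thus the sum of a symmetric matrix of norm at most $1/2$ and a positive semidefinite matrix of rank one. By Weyl's inequalities, all its eigenvalues except the largest lie in $[-1/2,1/2]$. The largest is $1$, and corresponds to the constants. ∎

*Proof of Theorem 1.3.* The first two properties were checked in Section 3.3. We prove the third in three steps.

**(i) Creation of siblings.** Let $S$ be the number of survivors of step $0$. Among the $N-S$ replacements, let $\mathcal P$ be the set of those with $x>\alpha_0/2$, and let $\mathcal Q$ be the set of those with $\alpha_0/4<x\le\alpha_0/2$. For $i\in\mathcal P$, let $\nu_i$ be the number of members of $\mathcal Q$ that have the same parent as $i$.

The coordinates $x$ of the replacements are i.i.d. uniform on $(0,\alpha_0]$, independently of their parents. Given the survivors, $\mathcal P$ and $\mathcal Q$, the parents are therefore i.i.d. uniform among the $S$ survivors. The events that $i$ and $i'$ have the same parent, for $(i,i')\in\mathcal P\times\mathcal Q$, are pairwise independent. So $\sum_i\nu_i$ has conditional mean $|\mathcal P||\mathcal Q|/S$, and its conditional variance is at most this mean.

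By Chebyshev's inequality there is an absolute $N_0$ such that, for $N\ge N_0$, the following event has probability at least $0.99$:
$$\tfrac12\alpha_0N\le S\le2\alpha_0N,\qquad |\mathcal P|\wedge|\mathcal Q|\ge\frac N{10},\qquad \sum_{i\in\mathcal P}\nu_i\ge\frac N{400\,\alpha_0}.$$
From now on we condition on a history up to level $1$ in this event.

**(ii) The short steps.** No member of $\mathcal Q$ dies during steps $1,\dots,m$. A particle $i\in\mathcal P$ with label $u=j$ dies at step $j$. Its siblings have labels within distance $2k$ of $j$, so its $\nu_i$ siblings in $\mathcal Q$ lie in $B_0^j$.

One of these siblings is chosen as the parent with conditional probability at least $\nu_i/N$. In that case, after $k$ steps of $K_{1+j}$ the replacement lies in $B_0^j\cup B_1\cup\dots\cup B_k$. By Lemma 3.3, it lies in $B_0^j$ with probability at most $1/16$.

We *mark* the replacement of $i\in\mathcal P$ if it lies in $B_1\cup\dots\cup B_k$. Marked particles belong to $A_n$ and never die. Revealing the replacements in chronological order, we see that the number of marks stochastically dominates a sum of independent Bernoulli variables with parameters $15\nu_i/(16N)$. This sum has mean at least $15/(6400\,\alpha_0)>2000$. By Chebyshev's inequality, with probability at least $0.99$ there are at least $1000$ marked particles at level $t_0:=m+1$.

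We also need a lower bound on $Z^N_{t_0}$. During these steps, all rungs lie in $\{x\le\alpha_0/2\}$. The last cell has $\eta_0$-mass at least $\alpha_0/4$ inside this set and at most $\alpha_0/2$ outside it. Each replacement thus lands in $\{x\le\alpha_0/2\}$ with conditional probability at least $1/3$, and then survives until level $t_0$.

The expected number of deaths in steps $1,\dots,m$ is therefore at most $3N$. With probability at least $0.99$ there are at most $300N$ of them. Since $\mathcal Q$ survives, we have $\alpha_p^N\ge1/10$ and hence $\log\alpha_p^N\ge-10(1-\alpha_p^N)$. On this event,
$$Z_{t_0}^N\ge c:=\tfrac12\alpha_0e^{-3000}.$$

**(iii) Growth of the marked population.** From level $t_0$ on, we mark all children of marked particles. A move climbs at most $k$ rungs, and cannot leave the ladder downward. A marked particle at level $t_0+i$ therefore lies in $B_1\cup\dots\cup B_{k(1+i)}$, where $k(1+i)\le g$. In particular, it never dies.

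Let $L_p$ be the number of marked particles at level $p$, and include the marks in $\mathcal F_p$. The number $d$ of deaths at step $p$ is $\mathcal F_p$-measurable. Given $\mathcal F_p$,
$$L_{p+1}-L_p\sim\operatorname{Binomial}\Big(d,\frac{L_p}{N-d}\Big),\qquad Z_{p+1}^N=\frac{N-d}N\,Z_p^N .$$
Thus $V_p:=Z_p^NL_p/N$ is a martingale for $p\ge t_0$, and
$$\operatorname{Var}(V_{p+1}\mid\mathcal F_p)\le\Big(\frac{Z_{p+1}^N}N\Big)^2\frac{dL_p}{N-d}\le V_p\,\frac{Z_p^N-Z_{p+1}^N}N .$$
Stop this martingale when $|V_p-V_{t_0}|$ first exceeds $V_{t_0}/2$. By telescoping, the stopped martingale has conditional variance at most
$$\tfrac32V_{t_0}\,Z_{t_0}^N/N=\tfrac32V_{t_0}^2/L_{t_0}.$$
The stopping condition is therefore met with conditional probability at most $6/L_{t_0}\le0.006$. Otherwise,
$$Z^N\ge V_n\ge V_{t_0}/2\ge c/N .$$
The probabilities of the excluded events sum to less than $0.1$. ∎

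*Proof of Corollary 1.4.* For the upper bound, apply Theorem 1.1 with $\underline\alpha=2^{-20}$, $\rho=2^{-k}$ and $\varepsilon=1$. If $k\ge16\log_2n+\log_2(1/\rho_0)$, then $\rho\le\rho_0$ and $\rho^{1/4}\mathcal J^4\le1$. The error probability is at most $C(2+q)/N$, which is at most $1/4$ when $C'$ is large.

For the lower bound, let $C$ be the constant of Theorem 1.3, and take $C'\ge \max(C,N_0)$. If $k\le\log n/(Cq)$, the model of that theorem has at most $n$ levels. With probability at least $0.9$ it gives $Z^N\ge c/N\ge3Z$, so this $k$ fails. ∎

### A.6 Technical results

Let $W:=(w_{p,t})_{0\le p,t<n}$. This matrix is positive semidefinite, because $e^{-|z|/8}$ is the characteristic function of a Cauchy law. Set $|x|_W:=(x^\top Wx)^{1/2}$. The entries of $W$ lie in $[0,1]$. On nonnegative vectors, $|\cdot|_W$ is therefore monotone and satisfies $|x|_W\le\sum_px_p$.

**Lemma A.1.** *Assume that $\alpha_p\ge\underline\alpha$ for all $p$. Then:*

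*(i) for every $t\le n$, $\sum_p\delta_pw_{p,t}\le C$ and $\sum_ps_pw_{p,t}\le C(1+\mathcal J)$;*

*(ii) for every vector $x$, $|x|_W^2\le C\sum_px_p^2/\delta_p$ and $\big|(\delta_p(Wx)_p)_p\big|_W\le C|x|_W$;*

*(iii) $|v|_W^2\le C\mathcal I$ and $|s|_W^2\le C(1+\mathcal J)^2$.*

*Proof.* We have $\delta_p\le z_{p+1}-z_p\le\log(1/\underline\alpha)$. Hence
$$\delta_pw_{p,t}\le\underline\alpha^{-1/8}\int_{z_p}^{z_{p+1}}e^{-|z-z_t|/8}\,dz,$$
which proves the first bound in (i). The first bound in (ii) follows from it, using
$$2x_px_t\le x_p^2\,\delta_t/\delta_p+x_t^2\,\delta_p/\delta_t .$$
Put $b_p:=\delta_p(Wx)_p$. Then
$$|b|_W^2\le C\sum_pb_p^2/\delta_p=C\,b^\top Wx\le C|b|_W|x|_W,$$
which completes (ii).

Finally, write $s=s'+s''$ with $s'_p:=s_p\mathbf 1_{\{s_p\le\delta_p\}}$. By the definition of $\mathcal J$,
$$s'_p\le\delta_p,\qquad \sum_p(s'_p)^2/\delta_p\le2\mathcal J,\qquad \sum_ps''_p\le2\mathcal J .$$
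The second bound in (i) and the bound on $|s|_W$ follow. The bound on $|v|_W$ is a special case of (ii). ∎
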